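# Three Messages Suffice: Sharp Rates for Two-Server Private Correlation Estimation Under Arbitrary Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

Two servers each hold one coordinate of $n$ independent pairs $(X_i,Y_i)$, and each protects its coordinate by differential privacy. Chakraborty, Auddy and Cai obtained the minimax rate for the correlation up to logarithms, for sub-Gaussian data, bounded privacy budgets and one message per server. We determine the minimax risk up to constant factors for arbitrary Orlicz-type tail conditions, all budgets $\varepsilon_1,\varepsilon_2>0$, and non-interactive, one-way and fully interactive protocols. Three messages are always rate optimal, and two need not be. With a common budget $\varepsilon\le1$ and $N=n\varepsilon^2\ge2$, the third message lowers the sub-Gaussian risk from $(\log N)/N$ to $1/N$. Under four moments it lowers the risk from $N^{-3/4}$ to $1/N$. We also give protocols that need no knowledge of the tails.

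## 1 Introduction

In vertical federated learning, different institutions record different features of the same individuals and cannot pool them. Any dependence between the features must then be learned from privatized messages. The basic instance is the correlation of two scalars: Server 1 holds $\mathbf X=(X_1,\dots,X_n)$, Server 2 holds $\mathbf Y=(Y_1,\dots,Y_n)$, and the pairs are i.i.d.

Chakraborty et al. [2025] studied this problem for sub-Gaussian data and bounded budgets. Up to logarithmic factors, their rates are
$$\frac1{n(\varepsilon_1\wedge\varepsilon_2)^2}\qquad\text{and}\qquad\frac1{n(\varepsilon_1\vee\varepsilon_2)^2}+\frac1{n^2\varepsilon_1^2\varepsilon_2^2}$$
without interaction and with one-way interaction, respectively. Their lower bounds assume that the Fisher information of the transcript is locally regular (their condition (16)). They do not consider longer conversations, and they leave heavy tails as an open problem. We give one formula that identifies the logarithms, covers heavy tails and any number of messages, and needs no regularity assumption.

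We keep their normalization. Let $\Phi,\Psi:[0,\infty)\to[0,\infty]$ be nondecreasing, with $\Phi(1)\vee\Psi(1)\le1-\kappa$ for some $\kappa\in(0,1)$. Let $\mathcal P$ consist of all laws with
$$\mathbb EX=\mathbb EY=0,\quad \mathbb EX^2=\mathbb EY^2=1,\quad \mathbb E\Phi(|X|)\le1,\quad \mathbb E\Psi(|Y|)\le1 .$$
The target is $\rho=\mathbb E(XY)$. The condition involving $\kappa$ says only that a random sign meets the tail constraints with room to spare.

### 1.1 Main results

A protocol produces a finite sequence of messages $T=(T_1,T_2,\dots)$ in standard Borel spaces. Each message is drawn from a Markov kernel given the sender's data and the earlier messages. The estimator is a function of $T$. Privacy means that
$$\mathbb P(T\in E\mid\mathbf x,\mathbf y)\le e^{\varepsilon_1}\mathbb P(T\in E\mid\mathbf x',\mathbf y)+\delta_1,\qquad
\mathbb P(T\in E\mid\mathbf x,\mathbf y)\le e^{\varepsilon_2}\mathbb P(T\in E\mid\mathbf x,\mathbf y')+\delta_2$$
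for all events $E$, whenever $\mathbf x'$ and $\mathbf y'$ differ from $\mathbf x$ and $\mathbf y$ in one entry. Throughout, $n\ge1$, $\varepsilon_1,\varepsilon_2\in(0,\infty)$ and $\delta_1,\delta_2\in[0,1/n]$.

For a class $\mathcal C$ of private protocols, let $R_{\mathcal C}=\inf_{\widehat\rho\in\mathcal C}\sup_{P\in\mathcal P}\mathbb E(\widehat\rho-\rho)^2$. Put
$$\nu_l=\frac{e^{\varepsilon_l}}{(e^{\varepsilon_l}-1)^2},\quad \bar\varepsilon_l=\varepsilon_l\wedge1,\quad u=\frac{\nu_1}n,\quad v=\frac{\nu_2}n,\quad w=\frac1{n\bar\varepsilon_1\bar\varepsilon_2}.$$
Always $\nu_l\le\varepsilon_l^{-2}$, and $\nu_l\asymp\varepsilon_l^{-2}$ when $\varepsilon_l\le1$. The tails enter through
$$s(a)=\frac1{a^2+\Phi(a)},\qquad t(b)=\frac1{b^2+\Psi(b)}.$$
Each class below comes with a function $d_{\mathcal C}(s,t)$, from which we define
$$\omega_{\mathcal C}(s,t)=w+\sqrt{\frac{s\wedge t}n}+\sqrt{d_{\mathcal C}(s,t)},\qquad
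\Delta_{\mathcal C}=\sup_{a,b\ge1}ab\,\min\big\{s(a),\,t(b),\,\omega_{\mathcal C}(s(a),t(b))\big\}.\tag{1}$$
The constants $c,C$ and those implied by $\lesssim$ are absolute unless stated otherwise.

#### 1.1.1 Non-interactive protocols

In the class NI, each server sends one message without seeing the other's. Set $d_{\rm NI}(s,t)=ut\vee vs$.

**Theorem 1.1.** *We have $c\kappa^2\Delta_{\rm NI}^2\le R_{\rm NI}\le C\Delta_{\rm NI}^2$. The upper bound is attained with $\delta_1=\delta_2=0$.*

#### 1.1.2 Interactive protocols

In the class $1\to2$, Server 1 sends one message and Server 2 replies. The class $2\to1$ is symmetric. Their union is the class INT of Chakraborty et al. [2025]. The fully interactive class FI contains all private protocols. Set
$$d_{1\to2}(s,t)=ut,\qquad d_{2\to1}(s,t)=vs,\qquad d_{\rm FI}(s,t)=ut\wedge vs.$$

**Theorem 1.2.** *For $\mathcal C\in\{1\to2,\ 2\to1,\ {\rm FI}\}$ we have $c\kappa^2\Delta_{\mathcal C}^2\le R_{\mathcal C}\le C\Delta_{\mathcal C}^2$. The upper bounds are attained with $\delta_1=\delta_2=0$, and the one for FI uses three messages.*

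For fixed $\kappa$, then, $R_{\rm NI}$ has the order of the larger one-way risk, while $R_{\rm INT}$ equals the smaller. Full interaction can beat both, because it chooses the speaking order separately for each pair of magnitudes $(a,b)$.

#### 1.1.3 Explicit rates and unknown tails

**Corollary 1.3 (Sub-Gaussian data).** *Let the tail conditions be $\mathbb Ee^{X^2/K^2}\le2$ and $\mathbb Ee^{Y^2/K^2}\le2$, with $K^2>1/\log2$. Let $\varepsilon_2\le\varepsilon_1\le1$. With constants depending only on $K$,*
$$R_{\rm NI}\asymp1\wedge\frac{\log(e+n\varepsilon_2^2)}{n\varepsilon_2^2},$$
$$R_{\rm INT}\asymp1\wedge\left\{\frac{\log(e+n\varepsilon_1^2)}{n\varepsilon_1^2}+\frac{\log^2(e+n\varepsilon_1\varepsilon_2)}{n^2\varepsilon_1^2\varepsilon_2^2}\right\},$$
$$R_{\rm FI}\asymp1\wedge\left\{\frac{\log(e\varepsilon_1/\varepsilon_2)}{n\varepsilon_1^2}+\frac{\log^2(e+n\varepsilon_1\varepsilon_2)}{n^2\varepsilon_1^2\varepsilon_2^2}\right\}.$$

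This determines the factor $L_n$ in Theorems 1.1 and 1.2 of Chakraborty et al. [2025] over the sub-Gaussian class. It also corrects its stated size, $O(\log n)$, for that class: when $\varepsilon_1=1$ and $\varepsilon_2=n^{-3/4}$, the interactive factor has order $\log^2n$. Their proof of the upper bound gives $\log^4n$ in this term. Their estimators for exactly Gaussian data incur no logarithm, so the sub-Gaussian problem is strictly harder.

**Corollary 1.4 (Heavy tails).** *Let the tail conditions be $\mathbb E|X|^p\le K$ and $\mathbb E|Y|^q\le K$, with $K>1$ and $p,q\ge2$. Let $\varepsilon_2\le\varepsilon_1\le1$, $\eta=1-1/p-1/q$ and $z=v\wedge\sqrt u$. With constants depending only on $K,p,q$,*
$$R_{1\to2}\asymp1\wedge\{(uv)^\eta+u^{1-1/p}\},\qquad R_{2\to1}\asymp1\wedge\{v^{2\eta}+v^{1-1/q}\},$$
$$R_{\rm FI}\asymp1\wedge\{(uv)^\eta+u^{2/q}z^{2-2/p-4/q}+u^{1-2/p}z^{2/p}\}.$$

For $p=q$, a common budget and $N=n\varepsilon^2\ge1$, this reads
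$$R_{\rm NI}\asymp R_{\rm INT}\asymp N^{-\min\{2-4/p,\;1-1/p\}},\qquad R_{\rm FI}\asymp N^{-\min\{2-4/p,\;1\}}.$$
Here a third message improves the exponent exactly when $p>3$, and it gives the parametric rate exactly when $p\ge4$.

Knowledge of the tails is almost unnecessary. Let $\Delta^*_{\mathcal C}$ be (1) with $w$ replaced by $w^*=w\{1+(\bar\varepsilon_1\vee\bar\varepsilon_2)\log n\}$.

**Theorem 1.5.** *Each of the classes NI, $1\to2$, $2\to1$ and FI contains a protocol, depending only on $n,\varepsilon_1,\varepsilon_2$, whose risk over $\mathcal P$ is at most $C(\Delta_{\mathcal C}^*)^2$ for all $\Phi,\Psi$ simultaneously. It has $\delta_1=\delta_2=0$ and at most three messages.*

The closest later work concerns several sub-Gaussian features per server. Zare Moayedi et al. [2026] treat non-interactive covariance estimation. Auddy et al. [2026] treat regression with two messages per fresh block of records, and show that alternating the speaking order improves the dependence on dimension. Both papers assume bounded budgets and leave logarithmic gaps. Our protocol also alternates the order, but its gain comes from the tails and is present in dimension one.

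Under componentwise *local* privacy, Amorino and Gloter [2023] obtain the slower heavy-tailed rate $(n\varepsilon_1^2\varepsilon_2^2)^{-\eta}$. Our one-way term $u^{1-1/p}$ is the locally private rate for a mean [Duchi et al., 2018], and (1) is in the spirit of the moduli of continuity of Rohde and Steinberger [2020]. Interactive lower bounds for private inner products of bits go back to McGregor et al. [2010]. Ours combine the tensorization method of Liu et al. [2017] and Hadar et al. [2019] with a one-record bound that is sensitive to the rarity of large observations.

Sections 2 and 3 construct the estimators, Section 4 gives the lower bounds, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Non-interactive estimation methods

Since $ab\sqrt{s(a)t(b)}\le1$ and $s(1),t(1)\ge1/2$,
$$1/(2\sqrt n)\le\Delta_{\mathcal C}\le1.\tag{2}$$
For $n<5$ the estimator $0$ therefore suffices. Otherwise let $m$ be a power of two with $n/10<m\le n/5$. Let $I_1,\dots,I_5$ be consecutive blocks of $m$ records, and let $J=\lfloor\log_2n\rfloor$.

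### 2.1 Levels and private sums

A number $x$ has *level* $0$ if $|x|<2$, and level $j\ge1$ if $2^j\le|x|<2^{j+1}$. Let $x^{(j)}$ equal $x$ if $x$ has level $j$, and $0$ otherwise. Write $\pi_{jk}$ for the probability that $(X,Y)$ has levels $(j,k)$, with marginals $\pi_j$ and $\pi'_k$.

Server 1 rounds its records independently. If $X_i$ has level $j$, it sets $\xi_{ij}=\operatorname{sign}(X_i)$ with probability $|X_i|/2^{j+2}\le1/2$, and $\xi_{ij}=0$ otherwise. The entries at other levels are zero. Thus
$$\mathbb E[2^{j+2}\xi_{ij}\mid X_i]=X_i^{(j)}.$$
Server 2 obtains $\zeta_{ik}$ from $Y_i$ in the same way.

The letters $G$ and $G'$ denote independent integer noise variables, with $\mathbb P(G=g)\propto e^{-\varepsilon_1|g|}$ and $\mathbb P(G'=g)\propto e^{-\varepsilon_2|g|}$. Their variances are $2\nu_1$ and $2\nu_2$. The next lemma combines this geometric mechanism [Ghosh et al., 2012] with the halving used in optimized unary encoding [Wang et al., 2017].

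**Lemma 1.** *Suppose each record independently generates a vector in $\mathbb Z^d$ that is zero with probability at least $1/2$ and otherwise a signed coordinate vector. The sum of these vectors, with an independent copy of $G$ added to each coordinate, is $(\varepsilon_1,0)$-private.*

For example, the *noisy level counts* of Server 1 on a block $I$ are
$$Z_j=\sum_{i\in I}\chi_i\mathbf 1\{X_i\text{ has level }j\}+G_j,\qquad 0\le j\le J,$$
where the $\chi_i$ are independent Bernoulli$(1/2)$ variables. Server 2 defines $Z'_k$ likewise.

### 2.2 Choosing the pairs of levels

We estimate the contributions of selected pairs of levels and discard the rest. A *design* $\mathcal D=(\mathcal A_1,\mathcal A_2)$ is a pair of subsets of $\{0,\dots,J\}^2$, with union $\mathcal A$. It is *admissible*

- for NI if $\mathcal A_1=\mathcal A_2$;
- for $1\to2$ if $\mathcal A_2=\emptyset$, and for $2\to1$ if $\mathcal A_1=\emptyset$;
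- for FI if $\mathcal A_1\cap\mathcal A_2=\emptyset$.

Define
$$\begin{aligned}F(\mathcal D;\pi,\pi')={}&\Big(\sup_\gamma\sum_{(j,k)\notin\mathcal A}2^{j+k}\gamma_{jk}\Big)^2+\frac1n\sup_\gamma\sum_{\mathcal A}4^{j+k}\gamma_{jk}+w^2\sum_{\mathcal A}4^{j+k}\\&+u\sum_{\mathcal A_1}4^{j+k}\pi'_k+v\sum_{\mathcal A_2}4^{j+k}\pi_j .\end{aligned}\tag{3}$$
Here $\gamma=(\gamma_{jk})_{j,k\ge0}$ ranges over nonnegative arrays with row sums at most $\pi_j$ and column sums at most $\pi'_k$. Both $(\pi_{jk})$ and $(\pi_j\pi'_k)$ are such arrays.

**Lemma 2.** *For each of the four classes there is an admissible design, not depending on $P$, such that $F(\mathcal D;\pi,\pi')\lesssim\Delta_{\mathcal C}^2$ for all $P\in\mathcal P$, and $w\sum_{\mathcal A}2^{j+k}\le4\Delta_{\mathcal C}$. This remains true if $w$ is replaced throughout by a larger number.*

### 2.3 The non-interactive estimator

Like Chakraborty et al. [2025], we multiply noisy batch sums. Here, however, each server chooses its own batch size for each level, using a private estimate of that level's frequency. The batches are nested, so they can be matched afterwards.

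Server 1 releases its noisy level counts on $I_3$. For $j\le J$, let $N_j$ be the largest power of two not exceeding
$$m\wedge\{1+(1+Z_j^+)/\nu_1\}.$$
Split $\{1,\dots,m\}$ into $N_j$ consecutive batches of equal size. For each such batch $B$, Server 1 releases
$$S_{Bj}=\sum_{i\in B}U_{ij}+G_{Bj},\qquad U_{ij}=\xi_{ij}-\xi_{m+i,j}.$$
Server 2 uses its counts on $I_4$ to define $N'_k$, and releases the corresponding noisy sums $S'_{Bk}$ of $V_{ik}=\zeta_{ik}-\zeta_{m+i,k}$.

Let $\mathcal B_{jk}$ be the coarser of the two partitions, which has $N_j\wedge N_k'$ batches. Extend $S$ and $S'$ to its batches by addition, and set
$$\widehat\rho_{\rm NI}=\frac8m\sum_{(j,k)\in\mathcal A}2^{j+k}\sum_{B\in\mathcal B_{jk}}S_{Bj}S'_{Bk}.$$

**Theorem 2.1.** *For every design admissible for NI, this protocol is private with $\delta_1=\delta_2=0$, and $\mathbb E(\widehat\rho_{\rm NI}-\rho)^2\lesssim F(\mathcal D;\pi,\pi')$.*

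## 3 Interactive estimation methods

### 3.1 One-way and three-message estimators

For $i\in I_1$ and $j\le J$, Server 1 sends
$$\widehat\xi_{ij}=\frac{\operatorname{sign}(\xi_{ij}+G_{ij})}{1-e^{-\varepsilon_1}},$$
where $\operatorname{sign}(0)=0$. With $\Lambda=\max_{\mathcal A_1}2^{j+k}$, Server 2 replies with
$$\widehat\rho_1=\frac1m\sum_{i\in I_1}W_i+\operatorname{Laplace}\Big(\frac{64\Lambda}{m\bar\varepsilon_1\bar\varepsilon_2}\Big),\qquad W_i=\sum_{(j,k)\in\mathcal A_1}2^{j+2}\widehat\xi_{ij}Y_i^{(k)}.$$
Define $\widehat\rho_2$ on $I_2$ from $\mathcal A_2$, with the roles of the servers exchanged. If $\mathcal A_l$ is empty, omit that exchange and put $\widehat\rho_l=0$. The estimator is $\widehat\rho=\widehat\rho_1+\widehat\rho_2$.

When both exchanges take place, Server 2 sends $\widehat\rho_1$ together with its privatized signs on $I_2$. Three messages are therefore enough.

**Theorem 3.1.** *If $\mathcal A_1\cap\mathcal A_2=\emptyset$, this protocol is private with $\delta_1=\delta_2=0$, and $\mathbb E(\widehat\rho-\rho)^2\lesssim F(\mathcal D;\pi,\pi')$.*

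### 3.2 Estimation with unknown tails

Each server includes its noisy level counts on $I_5$ in its first message. From these counts, put
$$\widehat\pi_j=2Z_j/m,\qquad L=\{j\le J:\widehat\pi_j>\lambda\},\qquad\lambda=C_0w^*,$$
where $C_0$ is a large absolute constant. Let $\widetilde\pi_j=\widehat\pi_j$ on $L$ and $\widetilde\pi_j=0$ elsewhere. Define $L'$ and $\widetilde\pi'$ in the same way. Among admissible designs contained in $L\times L'$, let $\widehat{\mathcal D}$ minimize $F(\cdot\,;\widetilde\pi,\widetilde\pi')$. Run the corresponding estimator and project it onto $[-1,1]$.

No extra message is needed. The batch sums and privatized signs do not depend on the design, so they can be sent before it is chosen. A server that replies already knows both sets of counts.

## 4 Minimax lower bounds

### 4.1 An information inequality for interactive protocols

**Lemma 3.** *Let $0\le r\le1/2$. Under $\mathbb P_r$, let the pairs $(X_i,Y_i)$ be independent, on finite alphabets, with laws*
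$$\mu_i(x)\mu_i'(y)\{1+rf(x)g(y)\}.$$
*Assume that $f,g$ take values in $\{-1,0,1\}$ and have mean zero under each $\mu_i$ and $\mu_i'$, respectively. Put $s_i=\mathbb E|f(X_i)|$ and $t_i=\mathbb E|g(Y_i)|$. Every private protocol satisfies*
$$\mathrm{KL}(\mathbb P_r^{T,\mathbf Y}\,\|\,\mathbb P_0^{T,\mathbf Y})\le r^2\sum_i\Big(\frac{2s_i^2t_i}{\nu_1}+4\delta_1\Big)+r^2\sum_i\Big(\frac{2s_it_i^2}{\nu_2}+4\delta_2\Big).$$
*If Server 2 sends nothing, the second sum can be omitted.*

### 4.2 Correlation carried by rare records

Fix $s,t\in(0,1)$ and $r\in[0,1/2]$. Let $A\sim\operatorname{Bernoulli}(s)$ and $B\sim\operatorname{Bernoulli}(t)$ be coupled so that $\mathbb P(A=B=1)=s\wedge t$. Given $(A,B)$, draw signs $(\sigma,\sigma')$ with probabilities
$$\tfrac14(1+rAB\sigma\sigma').\tag{4}$$
Server 1 holds $(A,\sigma)$ and Server 2 holds $(B,\sigma')$. Let $\mathbb P_r^T$ be the law of the transcript on $n$ independent records of this kind, and put $\theta=r(s\wedge t)$.

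**Lemma 4.** *For every protocol in a class $\mathcal C\in\{{\rm NI},\,1\to2,\,2\to1,\,{\rm FI}\}$:*

1. $\mathrm{KL}(\mathbb P_r^T\|\mathbb P_0^T)\le n\theta^2/(s\wedge t)$;
2. $\mathrm{TV}(\mathbb P_r^T,\mathbb P_0^T)\le\theta/(2w)+r$;
3. $\mathrm{KL}(\mathbb P_r^T\|\mathbb P_0^T)\le4\theta^2/d_{\mathcal C}(s,t)+8r^2$.

These bounds account for the three terms of $\omega_{\mathcal C}$. Giving the rare records magnitudes $a$ and $b$ yields the lower bound.

**Theorem 4.1.** *For each of the four classes, $R_{\mathcal C}\ge\kappa^2\Delta_{\mathcal C}^2/7200$.*

## 5 Discussion

A rare, large observation is expensive to privatize individually but cheap to include in a private average. Its holder should therefore speak second. When both features have such observations, each server needs to speak second once, which takes three messages. Theorem 1.2 shows that further messages affect only constants.

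We have not identified those constants, and we do not know whether the enlargement of $w$ in Theorem 1.5 is necessary. Our lower bounds concern tail classes and use discrete laws, so they make no claim about the Gaussian subfamily. An analogue of (1) for several heavy-tailed features per server remains open.

## A Proofs

*Proof of Theorems 1.1 and 1.2.* Apply Theorems 2.1 and 3.1 to the designs of Lemma 2. The lower bounds are Theorem 4.1. □

*Proof of Corollaries 1.3 and 1.4.* Constants in this proof may depend on $K,p,q$. Up to constants we may take
$$u=\frac1{n\varepsilon_1^2}\le w=\sqrt{uv}\le v=\frac1{n\varepsilon_2^2}.$$
The term $\sqrt{(s\wedge t)/n}$ is then at most $\sqrt{d_{\mathcal C}}$ and can be dropped. If $w\ge1$, every $\Delta_{\mathcal C}$ and every claimed rate has order one. So assume $w<1$, and put $\bar v=v\wedge1$.

Let $\ell(x)=\log(e+1/x)$. For $\Phi(x)=\Psi(x)=e^{x^2/K^2}-1$, the inverses of $s(\cdot)$ and $t(\cdot)$ are comparable to $a(s)=\sqrt{\ell(s)}$ and $b(t)=\sqrt{\ell(t)}$. For $\Phi(x)=x^p/K$ and $\Psi(x)=x^q/K$, they are comparable to $a(s)=s^{-1/p}$ and $b(t)=t^{-1/q}$. Since $s(1),t(1)\ge1/2$, we may let $s,t$ range over $(0,1]$.

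For $x,y\in(0,1]$, the inequality $\min\{s,t,\sqrt{xt},\sqrt{ys}\}\ge\theta$ means $s\ge\theta\vee\theta^2/y$ and $t\ge\theta\vee\theta^2/x$. Define
$$H_0=\sup_{0<\theta\le w}\theta a(\theta)b(\theta),\qquad H(x,y)=\sup_{0<\theta\le\sqrt{x\wedge y}}\theta\,a(\theta\vee\theta^2/y)\,b(\theta\vee\theta^2/x).$$
As $a$ and $b$ are decreasing,
$$\Delta_{1\to2}\asymp H_0+H(u,1),\qquad\Delta_{2\to1}\asymp H_0+H(1,\bar v),\qquad\Delta_{\rm FI}\asymp H_0+H(u,\bar v).$$
Also $\Delta_{\rm NI}=\Delta_{1\to2}\vee\Delta_{2\to1}$, directly from (1).

*Sub-Gaussian case.* Multiplying $\theta$ by $h\le1$ multiplies either objective by at most $h(1+2\log(1/h))\le2$. Both suprema are therefore comparable to their endpoint values. For $x\le y$ we have $x/y\le\sqrt x\vee(x/y)\le\sqrt{x/y}$, so
$$H_0\asymp w\ell(w),\qquad H(x,y)^2=H(y,x)^2\asymp x\,\ell(x/y).$$
The function $x\ell(x)$ is increasing, and $w^2\ell(w)^2\lesssim w\le\bar v$. This gives the NI and INT rates, and the FI rate when $v\le1$. When $v>1$, we have $u\le w^2$ and
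$$u\ell(u)\le u\ell(u/v)\le u\ell(u)+u\log v\le w^2\ell(w^2)+w^2\lesssim H_0^2.$$
Hence $\bar v$ may be replaced by $v$ in the FI rate.

*Moment case.* Here $H_0=w^\eta$. For $x\le y$, the objective in $H(x,y)$ is a continuous piecewise power of $\theta$, equal to $\theta^\eta$ for $\theta\le x$. Its maximum is attained at $x$, at $z=y\wedge\sqrt x$, or at $\sqrt x$. Thus
$$H(x,y)=\max\{x^\eta,\ x^{1/q}z^{1-1/p-2/q},\ x^{1/2-1/p}z^{1/p}\}.$$
In particular $H(u,1)=u^\eta\vee u^{(1-1/p)/2}$. Exchanging the servers gives $H(1,\bar v)=\bar v^\eta\vee\bar v^{(1-1/q)/2}$. The stated rates follow from $u\le w\le\bar v$. □

### A.1 Proofs of upper bound results

In all our protocols, each record of a server enters at most one release directly. Given the earlier releases, the laws of the other releases do not involve that record. It is therefore enough to check the privacy of each release conditionally on the earlier ones.

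*Proof of Theorem 2.1.* Lemma 1 applies to the counts and, given the counts, to the batch sums. This proves privacy.

**Step 1. Bias.** Condition on the counts, which are independent of $I_1\cup I_2$. The vectors $(U_{i\cdot},V_{i\cdot})$ are centered and i.i.d., with
$$\mathbb EU_{ij}^2\le\pi_j,\qquad\mathbb EV_{ik}^2\le\pi'_k,\qquad 8\cdot2^{j+k}\,\mathbb E(U_{ij}V_{ik})=\operatorname{Cov}(X^{(j)},Y^{(k)}).$$
The conditional mean of $\widehat\rho_{\rm NI}$ is thus $\sum_{\mathcal A}\operatorname{Cov}(X^{(j)},Y^{(k)})$, whatever the counts. The sum over all $(j,k)$ equals $\rho$, and each covariance is at most $4\cdot2^{j+k}(\pi_{jk}+\pi_j\pi'_k)$ in absolute value. So the squared bias is at most a constant times the first term of (3).

**Step 2. Conditional variance.** Expand $S_{Bj}S'_{Bk}$. The diagonal products contribute
$$\frac8m\sum_{i=1}^m\sum_{\mathcal A}2^{j+k}U_{ij}V_{ik}.$$
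The inner sum is a signed sum of four expressions $\sum_{\mathcal A}2^{j+k}\xi_{lj}\zeta_{l'k}$ with $l,l'\in\{i,m+i\}$. Each has at most one nonzero term. The variance of this part is therefore at most $Cn^{-1}\sum_{\mathcal A}4^{j+k}(\pi_{jk}+\pi_j\pi'_k)\lesssim F$.

Four kinds of products remain. For a given $(j,k)$, write $N_{jk}=N_j\wedge N'_k$.

| Product | Number of terms, at most | Second moment of each, at most |
|---|---|---|
| $U_{ij}V_{i'k}$, $i\ne i'$ | $m^2/N_{jk}$ | $\pi_j\pi'_k$ |
| $G_{Bj}V_{ik}$ | $mN_j/N_{jk}$ | $2\nu_1\pi'_k$ |
| $U_{ij}G'_{Bk}$ | $mN'_k/N_{jk}$ | $2\nu_2\pi_j$ |
| $G_{Bj}G'_{B'k}$ | $N_jN'_k/N_{jk}$ | $4\nu_1\nu_2$ |

For each kind, the second moment of the weighted sum over all $(j,k)\in\mathcal A$ is at most a constant times the sum of the second moments of its terms:

- Group the first kind by the unordered pair $\{i,i'\}$. Different groups are orthogonal. Each has at most eight nonzero terms, because $U_{i\cdot}$ and $V_{i\cdot}$ have at most two nonzero entries each.
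- Group the second kind by $(B,j,i)$. The groups are orthogonal and have at most two nonzero terms each. The third kind is symmetric.
- Terms of the fourth kind are mutually orthogonal.

With $Q_j=m\pi_j+\nu_1N_j$ and $Q'_k=m\pi'_k+\nu_2N'_k$, the conditional variance is thus at most a constant times
$$F+\frac1{n^2}\sum_{\mathcal A}4^{j+k}\frac{Q_jQ'_k}{N_{jk}}\le F+\frac1{n^2}\sum_{\mathcal A}4^{j+k}\Big(\frac{Q_j}{N_j}Q'_k+Q_j\frac{Q'_k}{N'_k}\Big).\tag{5}$$

**Step 3. Averaging over the counts.** The count $Z_j$ has mean $z_j=m\pi_j/2$ and variance at most $z_j+2\nu_1$. Since $\nu_1N_j\le\nu_1+1+Z_j^+$ and $\mathbb EZ_j^+\le z_j+\sqrt{2\nu_1}$,
$$\mathbb EQ_j\lesssim n\pi_j+1+\nu_1 .$$
The definition of $N_j$ also gives
$$\frac{Q_j}{N_j}\le\nu_1+2\pi_j+4\nu_1\,\frac{z_j}{\nu_1+1+Z_j^+}.$$
The last fraction is at most $1$ if $z_j\le1$. Otherwise, by Chebyshev's inequality, its expectation is at most
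$$2+\frac{z_j}{1+\nu_1}\mathbb P(Z_j<z_j/2)\le2+\frac{4(z_j+2\nu_1)}{z_j(1+\nu_1)}\le10.$$
Hence $\mathbb E(Q_j/N_j)\lesssim\nu_1+\pi_j$. The same bounds hold for Server 2, whose counts use a different block and are independent of those of Server 1. Since $(1+\nu_1)(1+\nu_2)\le4n^2w^2$, the expectation of (5) is at most a constant times
$$F+\sum_{\mathcal A}4^{j+k}\Big(u\pi'_k+v\pi_j+\frac{\pi_j\pi'_k}n+w^2\Big)\lesssim F.\qquad\square$$

*Proof of Theorem 3.1.* The privatized signs are a function of a release covered by Lemma 1. They satisfy $|\widehat\xi_{ij}|\le2/\bar\varepsilon_1$. Only one level $k$ contributes to $W_i$, so summing a geometric series in $j$ gives $|W_i|\le32\Lambda/\bar\varepsilon_1$. The average therefore has sensitivity at most $64\Lambda/(m\bar\varepsilon_1)$ in $\mathbf Y$, and the reply is $(\varepsilon_2,0)$-private.

Write $h=e^{-\varepsilon_1}$, so that $\nu_1=h/(1-h)^2$. We have
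$$\mathbb E\operatorname{sign}(1+G)=\mathbb P(G\in\{0,1\})=1-h.$$
Given the data and the roundings, the errors $\widehat\xi_{ij}-\xi_{ij}$ are thus independent and centered. Their variance is $\mathbb P(G\ne0)/(1-h)^2\le2\nu_1$ when $\xi_{ij}=0$. Otherwise it is at most $(1-h)^{-2}-1\le2\nu_1$. Consequently
$$\mathbb EW_i=\sum_{\mathcal A_1}\mathbb E(X^{(j)}Y^{(k)}),\qquad\mathbb EW_i^2\le64\sum_{\mathcal A_1}4^{j+k}(\pi_{jk}+2\nu_1\pi'_k).$$
The $W_i$ are i.i.d., and the Laplace variance is at most $Cw^2\Lambda^2$. Hence $\operatorname{Var}(\widehat\rho_1)\lesssim F$. The exchange producing $\widehat\rho_2$ is symmetric. Since $\mathcal A_1$ and $\mathcal A_2$ are disjoint, the absolute bias of $\widehat\rho$ is at most $4\sum_{(j,k)\notin\mathcal A}2^{j+k}\pi_{jk}\le4\sqrt F$. □

*Proof of Theorem 1.5.* The additional counts are private by Lemma 1. By Bernstein's inequality for the binomial part of $Z_j$, and the geometric tail of $G_j$,
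$$\mathbb P\big(|\widehat\pi_j-\pi_j|>(\pi_j+\lambda)/2\big)\le2e^{-cm\lambda}+2e^{-\varepsilon_1m\lambda/8}.$$
The analogous bound holds for Server 2, and $m\lambda(\bar\varepsilon_1\wedge\bar\varepsilon_2)\ge(C_0/10)\log n$. For large $C_0$, a union bound shows that with probability at least $1-1/n$ none of these deviations occurs at any level up to $J$. On that event,
$$\widetilde\pi_j\le3\pi_j\ \text{ for all }j,\qquad\pi_j\le3\widetilde\pi_j\ \text{ for }j\in L,\qquad\pi_j\le3\lambda\ \text{ for }j\le J,\ j\notin L,$$
and likewise for Server 2.

Let $\mathcal D^*$, with union $\mathcal A^*$, be the design of Lemma 2 for $w^*$. Restricting it to $L\times L'$ preserves admissibility. It does not increase $F(\cdot\,;\widetilde\pi,\widetilde\pi')$, because the arrays $\gamma$ then vanish outside $L\times L'$. Hence
$$F(\widehat{\mathcal D};\widetilde\pi,\widetilde\pi')\le F(\mathcal D^*;\widetilde\pi,\widetilde\pi')\le9F(\mathcal D^*;\pi,\pi')\lesssim(\Delta^*_{\mathcal C})^2.$$
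For any array $\gamma$ allowed by $(\pi,\pi')$, Lemma 2 also gives
$$\sum_{(j,k)\notin L\times L'}2^{j+k}\gamma_{jk}\le\sum_{(j,k)\notin\mathcal A^*}2^{j+k}\gamma_{jk}+3\lambda\sum_{\mathcal A^*}2^{j+k}\lesssim\Delta^*_{\mathcal C}.$$
The restriction of $\gamma/3$ to $L\times L'$ is allowed by $(\widetilde\pi,\widetilde\pi')$. Therefore
$$F(\widehat{\mathcal D};\pi,\pi')\le18F(\widehat{\mathcal D};\widetilde\pi,\widetilde\pi')+C(\Delta^*_{\mathcal C})^2\lesssim(\Delta^*_{\mathcal C})^2.$$
The design is independent of the blocks $I_1,\dots,I_4$, so Theorems 2.1 and 3.1 apply conditionally on it. The exceptional event contributes at most $4/n$, which is at most $16(\Delta^*_{\mathcal C})^2$ by (2). □

### A.2 Proof of the lower bound result

*Proof of Theorem 4.1.* Fix $a,b\ge1$ with $s(a),t(b)>0$. Use (4) with $s=\kappa s(a)$ and $t=\kappa t(b)$, and set
$$X=\sigma\{aA+a_0(1-A)\},\qquad Y=\sigma'\{bB+b_0(1-B)\},$$
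where
$$a_0=\sqrt{\frac{1-sa^2}{1-s}}\in[0,1],\qquad b_0=\sqrt{\frac{1-tb^2}{1-t}}\in[0,1].$$
Both variables have mean zero and variance one. Moreover $\mathbb E\Phi(|X|)\le s\Phi(a)+\Phi(1)\le1$, and similarly for $Y$. So the law lies in $\mathcal P$, and its correlation is $ab\theta$. A protocol run on these $(X_i,Y_i)$ is a private protocol of the same class on the records (4).

Choose $r$ so that $\theta=\frac1{30}\min\{s,t,\omega_{\mathcal C}(s,t)\}$. Then $r\le1/30$, and $\theta$ is at most one tenth of the largest of the three terms of $\omega_{\mathcal C}(s,t)$. The corresponding part of Lemma 4, with Pinsker's inequality where needed, gives $\mathrm{TV}(\mathbb P_r^T,\mathbb P_0^T)\le1/2$.

Since $\widehat\rho^{\,2}+(\widehat\rho-ab\theta)^2\ge(ab\theta)^2/2$, the larger of the two risks is at least
$$\frac{(ab\theta)^2}4(1-\mathrm{TV})\ge\frac{(ab\theta)^2}8.$$
Finally, $\theta\ge\frac\kappa{30}\min\{s(a),t(b),\omega_{\mathcal C}(s(a),t(b))\}$. Take the supremum over $a,b$. □

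### A.3 Proofs of lemmas

*Proof of Lemma 1.* Let $p_0$ be the probability mass function of the output with one record's vector left out. A shift by a signed coordinate vector changes $p_0$ by a factor in $[e^{-\varepsilon_1},e^{\varepsilon_1}]$. For any value of the record, the ratio of the actual mass function to $p_0$ therefore lies in
$$\big[(1+e^{-\varepsilon_1})/2,\ (1+e^{\varepsilon_1})/2\big].$$
The ratio of these endpoints is $e^{\varepsilon_1}$. □

*Proof of Lemma 2.* Write $\Delta=\Delta_{\mathcal C}$, $s_j=s(2^j)$ and $t_k=t(2^k)$. Levels with $s_j=0$ or $t_k=0$ have probability zero and are omitted. We have $1/s_0\le2$, and $1/s_j\le X^2+\Phi(|X|)$ when $X$ has level $j\ge1$. The same holds for $Y$, so for every allowed array $\gamma$,
$$\sum_j\frac{\pi_j}{s_j}\le4,\qquad\sum_k\frac{\pi'_k}{t_k}\le4,\qquad\sum_{j,k}\frac{\gamma_{jk}}{s_j\wedge t_k}\le8.\tag{6}$$

Take $\mathcal A=\{(j,k):2^{j+k}(s_j\wedge t_k)>\Delta\}$. The definition of $\Delta$ forces
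$$2^{j+k}\omega_{\mathcal C}(s_j,t_k)\le\Delta\qquad\text{on }\mathcal A.\tag{7}$$
In particular $2^{j+k}\le\Delta/w\le n$ on $\mathcal A$, so $\mathcal A\subseteq\{0,\dots,J\}^2$. For FI, put a pair of $\mathcal A$ in $\mathcal A_1$ if $ut_k\le vs_j$, and in $\mathcal A_2$ otherwise. For the other classes, admissibility determines the design. We bound the terms of (3) in order.

Outside $\mathcal A$ we have $2^{j+k}\le\Delta/(s_j\wedge t_k)$. By (6), the first term is at most $64\Delta^2$.

On $\mathcal A$, (7) gives $4^{j+k}/n\le\Delta^2/(s_j\wedge t_k)$. The second term is therefore at most $8\Delta^2$.

For the third term, suppose $\mathcal A$ is nonempty. Let $j^*$ and $k^*$ be the largest first and second coordinates occurring in it. Then $2^{j^*+k^*}s_{j^*}>\Delta$ and $2^{j^*+k^*}t_{k^*}>\Delta$, so $(j^*,k^*)\in\mathcal A$. By (7),
$$w\sum_{\mathcal A}2^{j+k}\le4w\,2^{j^*+k^*}\le4\Delta,$$
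and the third term is at most $16\Delta^2$.

For every class, (7) gives $u4^{j+k}\le\Delta^2/t_k$ on $\mathcal A_1$. Summing the geometric series in $j$ bounds the fourth term by $\frac43\Delta^2\sum_k\pi'_k/t_k\le\frac{16}3\Delta^2$. The fifth term is symmetric.

The only property of $w$ used was $w\ge1/n$, which proves the last assertion. □

The two remaining proofs use the standard rectangle property of protocols. On finite input alphabets, the transcript has a density of the form
$$p(\tau\mid\mathbf x,\mathbf y)=\varphi_\tau(\mathbf x)\psi_\tau(\mathbf y)\tag{8}$$
with respect to a fixed measure. To see this, dominate each message kernel by its average over the sender's finitely many inputs, and collect the density factors belonging to each server.

*Proof of Lemma 3.* Mutual informations are computed under $\mathbb P_r$. The first two steps follow the method of Hadar et al. [2019]. The last is a version of the contraction argument of Duchi et al. [2018].

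**Step 1. From divergence to mutual information.** Under $\mathbb P_0$, the law of $(\mathbf X,\mathbf Y)$ is the product of its marginals under $\mathbb P_r$. By the chain rule,
$$I(\mathbf X;\mathbf Y)=\mathrm{KL}(\mathbb P_r^{T,\mathbf Y}\|\mathbb P_0^{T,\mathbf Y})+\mathbb E_r\,\mathrm{KL}(\mathbb P_r^{\mathbf X\mid T,\mathbf Y}\|\mathbb P_0^{\mathbf X\mid T,\mathbf Y}).$$
By (8), $\mathbb P_0^{\mathbf X\mid T,\mathbf Y}$ depends only on $T$. So the last term is at least $I(\mathbf X;\mathbf Y\mid T)$.

**Step 2. Reduction to one record.** Put $O_i=(X_{<i},Y_{>i})$. Then
$$I(\mathbf X;\mathbf Y\mid T)=\sum_iI(X_i;\mathbf Y\mid T,X_{<i})\ge\sum_iI(X_i;Y_i\mid T,O_i),$$
and hence
$$\mathrm{KL}(\mathbb P_r^{T,\mathbf Y}\|\mathbb P_0^{T,\mathbf Y})\le\sum_i\{I(X_i;Y_i)-I(X_i;Y_i\mid T,O_i)\}.\tag{9}$$
Given $O_i$, the three objects $(X_i,Y_i)$, $X_{>i}$ and $Y_{<i}$ are independent, and $(X_i,Y_i)$ keeps its law. Averaging (8) over $X_{>i}$ and $Y_{<i}$ therefore gives a channel from $(X_i,Y_i)$ to $T$ with a product density $\varphi_\tau(x)\psi_\tau(y)$. Averaging preserves both privacy inequalities.

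**Step 3. The one-record inequality.** Fix this channel, drop the index $i$, and restrict the alphabets to the supports of $\mu$ and $\mu'$. After changing the reference measure, we may assume $\mathbb E_\mu\varphi_\tau=\mathbb E_{\mu'}\psi_\tau=1$. Put
$$\alpha_\tau=\mathbb E_\mu(\varphi_\tau f),\qquad\beta_\tau=\mathbb E_{\mu'}(\psi_\tau g),$$
both in $[-1,1]$. Let $\mathbb Q$ be the joint law obtained by feeding $\mu\otimes\mu'$ to the channel. The likelihood ratios of the actual law against $\mathbb Q$ are

- $1+rf(X)g(Y)$ for $(X,Y,T)$;
- $1+r\beta_Tf(X)$ for $(X,T)$, and $1+r\alpha_Tg(Y)$ for $(Y,T)$;
- $1+r\alpha_T\beta_T$ for $T$.

Under $\mathbb Q$, the variables $X$ and $Y$ are independent, and also independent given $T$. Therefore
$$I(X;Y)-I(X;Y\mid T)=\mathbb E\log(1+r\beta_Tf)+\mathbb E\log(1+r\alpha_Tg)-\mathbb E\log(1+r\alpha_T\beta_T).$$
Each expectation is a KL divergence. Drop the last, and bound the first two by the corresponding $\chi^2$ divergences:
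$$I(X;Y)-I(X;Y\mid T)\le r^2\,\mathbb E_{\mathbb Q}\big[\alpha_T^2g(Y)^2+\beta_T^2f(X)^2\big].\tag{10}$$

**Step 4. Using privacy.** Fix $y$, and let $\bar{\mathbb E}$ denote expectation over $T$ under $\mathbb Q(\cdot\mid Y=y)$. Relative to this law, the law of $T$ given $(x,y)$ has density $\varphi_T(x)$. Averaging the privacy inequalities over the replacement of $x$ gives
$$\bar{\mathbb E}(\varphi_T(x)-e^{\varepsilon_1})^+\le\delta_1,\qquad\bar{\mathbb E}(e^{-\varepsilon_1}-\varphi_T(x))^+\le e^{-\varepsilon_1}\delta_1.$$
Let $D_T(x)$ be the sum of these two positive parts. Then $\bar{\mathbb E}D_T(x)\le2\delta_1$, and
$$|\varphi_T(x)-1|\le e^{\varepsilon_1}-1+D_T(x),$$
$$\bar{\mathbb E}|\varphi_T(x)-1|=2\bar{\mathbb E}(1-\varphi_T(x))^+\le2(1-e^{-\varepsilon_1})+2e^{-\varepsilon_1}\delta_1.$$
Now $\alpha_T=\mathbb E_\mu[f(\varphi_T-1)]$, $|\alpha_T|\le1$ and $\mathbb E_\mu|f|=s$. It follows that
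$$\bar{\mathbb E}\alpha_T^2\le s(e^{\varepsilon_1}-1)\bar{\mathbb E}|\alpha_T|+2s\delta_1\le2s^2(e^{\varepsilon_1}-1)(1-e^{-\varepsilon_1})+4\delta_1=\frac{2s^2}{\nu_1}+4\delta_1.$$
Multiplying by $g(y)^2$ and averaging gives $\mathbb E_{\mathbb Q}[\alpha_T^2g^2]\le2s^2t/\nu_1+4\delta_1$. The other term in (10) is symmetric. It vanishes if Server 2 is silent, since then $\psi_\tau=1$ and $\beta_\tau=0$. Substitute into (9). □

*Proof of Lemma 4.* Put $f=A\sigma$ and $g=B\sigma'$.

*Part 1.* The $\chi^2$ divergence for one record is $r^2(s\wedge t)$. The claim follows from $\mathrm{KL}\le\chi^2$, additivity and data processing.

*Part 2.* Change the laws of the records from parameter $0$ to parameter $r$, one at a time. At each step condition on all other records. The two laws of the remaining record differ only on $\{A=B=1\}$, by the signed masses $\theta\sigma\sigma'/4$. Let $\varphi_\pm$ and $\psi_\pm$ be the factors in (8) at the corresponding inputs. The total variation distance for this step is
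$$\frac\theta8\int|\varphi_+-\varphi_-|\,|\psi_+-\psi_-|.$$
Put $D=(\varphi_+-e^{\varepsilon_1}\varphi_-)^++(\varphi_--e^{\varepsilon_1}\varphi_+)^+$, and define $D'$ similarly from $\psi_\pm$ and $\varepsilon_2$. Privacy gives $\int D\psi_\pm\le2\delta_1$ and $\int\varphi_\pm D'\le2\delta_2$.

Since $1-e^{-\varepsilon_1}\le\bar\varepsilon_1$, we have $|\varphi_+-\varphi_-|\le\bar\varepsilon_1(\varphi_++\varphi_-)+D$, and likewise for $\psi$. The integrand is thus at most
$$\bar\varepsilon_1\bar\varepsilon_2(\varphi_++\varphi_-)(\psi_++\psi_-)+(\varphi_++\varphi_-)D'+D(\psi_++\psi_-),$$
whose integral is at most $4(\bar\varepsilon_1\bar\varepsilon_2+\delta_1+\delta_2)$. Summing over the $n$ steps gives $\mathrm{TV}\le\theta/(2w)+\theta$, and $\theta\le r$.

*Part 3.* Condition on the variables $M_i=A_i\vee B_i$, whose law does not depend on $r$. Given $M_i$, one of $A_i,B_i$ is determined, so the records have the form required by Lemma 3, with
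$$s_i=\frac{M_is}{s\vee t},\qquad t_i=\frac{M_it}{s\vee t}.$$
As $\mathbb EM_i=s\vee t$,
$$\mathbb E(s_i^2t_i)=\frac{(s\wedge t)^2}t,\qquad\mathbb E(s_it_i^2)=\frac{(s\wedge t)^2}s.$$
Lemma 3, convexity of KL and $\delta_l\le1/n$ now give
$$\mathrm{KL}(\mathbb P_r^T\|\mathbb P_0^T)\le\frac{2\theta^2}{ut}+\frac{2\theta^2}{vs}+8r^2,$$
which proves the claim for FI.

For $1\to2$, apply Lemma 3 to the first message alone. The reply is generated from that message and the data of Server 2, so data processing gives the bound $2\theta^2/(ut)+4r^2$. The class $2\to1$ is symmetric. A non-interactive protocol belongs to both one-way classes and satisfies the smaller of their two bounds. □
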